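# Approximating Dynamical Systems with Side Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir proved that a continuously differentiable vector field obeying one of six types of side information can be approximated, together with its trajectories, by polynomial vector fields that obey it exactly. We give a short proof. For each type we write down a continuous map that sends polynomials to admissible polynomial vector fields and has the given field in its range. The Weierstrass theorem then finishes the argument. One formula serves for all three inequality constraints, which originally required three constructions by convolution. The proof also bounds the constrained approximation error by the unconstrained error of the same degree.

## 1. Motivation and problem formulation

A polynomial model of a dynamical system is often required to respect known features of that system, such as an equilibrium, a symmetry, or an invariant region. Ahmadi and El Khadir [1] call such features *side information*. Their main approximation theorem says that polynomial models subject to one such requirement can still be arbitrarily accurate.

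To make this precise, fix a compact set $\Omega\subset\mathbb R^n$ and a time $T>0$. "Near $K$" will mean "on an open set containing $K$", and $C_1^\circ(\Omega)$ denotes the vector fields that are $C^1$ near $\Omega$. We write $|\cdot|$ for the Euclidean norm and $\|u\|_K:=\max_K|u|$. The largest absolute value attained on $K$ by the coordinates of $u$ and their first partial derivatives is denoted by $\|u\|_{1,K}$.

Let $x_f(t,x_0)$ be the solution of $\dot x=f(x)$ with initial value $x_0$, and put
$$
d_{\Omega,T}(f,p):=\sup\ \max\big\{|x_f(t,x_0)-x_p(t,x_0)|,\ |\dot x_f(t,x_0)-\dot x_p(t,x_0)|\big\}.
$$
The supremum is over all $(t,x_0)\in[0,T]\times\Omega$ for which both solutions remain in $\Omega$ up to time $t$. Given side information $S\subseteq C_1^\circ(\Omega)$ and $f\in S$, we seek a polynomial $p\in S$ with $d_{\Omega,T}(f,p)$ small.

Our method is to approximate $f$ without regard to $S$ and then repair the approximation.

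**Example 1.** Let $f$ be $C^1$ and nondecreasing on $[-1,1]$. For a polynomial $q$, let $v(q):=\max\{0,\max_{[-1,1]}(-q')\}$. Then the polynomial $q(x)+v(q)\,x$ is nondecreasing on $[-1,1]$. The correction is small when $q'$ is close to $f'$, since $v(q)\le\|q'-f'\|_{[-1,1]}$. All that matters about the polynomial $x$ here is that it satisfies the constraint with a margin.

### 1.1. Outline and contributions

Section 2 recalls the six types of side information. Section 3 proves [1, Theorem 5.1] in full, and Section 4 discusses what remains open. I know of no earlier proof of the whole theorem other than the one in [1]. The present proof simplifies it in three ways.

- The sign, monotonicity and invariance cases form the bulk of the original proof. In each, the constraint sets are thickened, a discontinuous function is convolved with a kernel, $f$ is perturbed, and tolerances are matched. Here these cases become a single argument that needs none of those constructions.
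- An explicit formula replaces the rank theorem for multivariate Vandermonde matrices and the pseudoinverse estimate.
- One differential inequality controls positions and velocities together.

The only approximation result we use is the Weierstrass theorem, in the form already used in [1].

Appendix A treats a case that the original proof does not cover. Potentials are defined in [1] to be differentiable, but the proof there takes them to be $C^1$. The two definitions differ, and we prove the theorem for both.

### 1.2. Related work

The closest work is [1]. From it we keep the reduction to uniform approximation by a Grönwall estimate, the average over the group, and the approximation of the potential. The locally affine fields in our table also come from [1], where they are inputs to the convolutions.

Restoring feasibility with a strictly feasible point is a standard device in convex optimization, and underlies Robinson's error bound [9]. Approximation under finitely many linear equations is treated by Yamabe [12]. For scalar functions on a box, approximation under derivative constraints appears in Hall [7, Theorem 8.4.1] and Curmei and Hall [3]. Degree-preserving repair of pointwise bounds appears in [8] and the work cited there.

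Lemma A.1 also follows from the proof of Theorem 4.2 of Frerick, Loosveldt and Wengenroth [6], which rests on Smirnov's decomposition of vector measures into curves [10]. Our direct proof borrows the infimum over paths from weak KAM theory [5], and its combination with the Arzelà–Ascoli theorem from [2, 4].

## 2. Side information

Each type of side information in [1] is the set of $f\in C_1^\circ(\Omega)$ satisfying one of the following conditions.

- **Interpolation (Interp).** Given $x^1,\dots,x^m\in\Omega$ and $y^1,\dots,y^m\in\mathbb R^n$, we require $f(x^i)=y^i$ for all $i$.

- **Group symmetry (Sym).** Let $G$ be a finite group with representations $\sigma,\rho:G\to GL(\mathbb R^n)$ such that $\sigma(g)\Omega\subseteq\Omega$ for all $g$. We require $f(\sigma(g)x)=\rho(g)f(x)$ for $g\in G$ and $x\in\Omega$.

- **Coordinate nonnegativity (Pos).** Given closed sets $P_i,N_i\subseteq\Omega$, we require $f_i\ge0$ on $P_i$ and $f_i\le0$ on $N_i$, for $1\le i\le n$.

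- **Coordinate directional monotonicity (Mon).** Given closed sets $P_{ij},N_{ij}\subseteq\Omega$, we require $\partial_jf_i\ge0$ on $P_{ij}$ and $\partial_jf_i\le0$ on $N_{ij}$, for $1\le i,j\le n$.

- **Invariance (Inv).** Let $B_i=\{x\in\mathbb R^n: h_{ij}(x)\ge0,\ 1\le j\le m_i\}\subseteq\Omega$ for $1\le i\le r$, with each $h_{ij}:\mathbb R^n\to\mathbb R$ differentiable. We require $\langle f(x),\nabla h_{ij}(x)\rangle\ge0$ whenever $x\in B_i$ and $h_{ij}(x)=0$.

- **Gradient and Hamiltonian systems (Grad, Ham).** We require $f=J\nabla V$ on $\Omega$ for some differentiable $V:\mathbb R^n\to\mathbb R$. For **Grad**, $J=-I$. For **Ham**, $n$ is even and $J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}$.

The sets in **Pos** and **Mon** may be empty. They are taken to be closed in [1, Section 3] and in the proof there, and this cannot be omitted. For instance, let $\Omega=[-1,1]$, and let $P_1$ and $N_1$ be the rational and irrational points of $[0,1]$. Then $\min\{x,0\}^2$ satisfies the sign conditions, but no nonzero polynomial does.

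## 3. Approximation results

### 3.1. Exact satisfaction of one constraint

Let $\mathcal G_i$ be the graph with $2n$ vertices labeled $P_{i1},N_{i1},\dots,P_{in},N_{in}$, in which two vertices are adjacent when their sets intersect.

**Theorem 3.1** (Ahmadi and El Khadir [1, Theorem 5.1]). *Let $\Omega\subset\mathbb R^n$ be compact, let $T,\varepsilon>0$, and let $S$ be one of the following:*

- *(i)* **Interp**;
- *(ii)* **Sym**;
- *(iii)* **Pos**, *with $P_i\cap N_i=\emptyset$ for all $i$;*
- *(iv)* **Mon**, *with $P_{ij}$ and $N_{ij}$ in different connected components of $\mathcal G_i$ for all $i,j$;*
- *(v)* **Inv**, *with the $B_i$ pairwise disjoint, the $h_{ij}$ concave and $C^1$, and points $z^i\in B_i$ such that $h_{ij}(z^i)>0$ for all $i,j$;*
- *(vi)* **Grad** *or* **Ham**.

*Then for every $f\in S$ there is a polynomial vector field $p\in S$ with $d_{\Omega,T}(f,p)\le\varepsilon$.*

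We first recall the Weierstrass theorem and reduce the problem to uniform approximation.

**Theorem 3.2** (Weierstrass; see, e.g., [11, Chapter 15]). *If $u$ is $C^1$ near a compact set $K\subset\mathbb R^n$ and $\eta>0$, then some polynomial $q$ satisfies $\|u-q\|_{1,K}\le\eta$.*

A field $f\in C_1^\circ(\Omega)$ is locally Lipschitz, hence Lipschitz on the compact set $\Omega$.

**Proposition 3.3.** *If $f,p\in C_1^\circ(\Omega)$ and $L\ge1$ is a Lipschitz constant for $f$ on $\Omega$, then $d_{\Omega,T}(f,p)\le e^{LT}\|f-p\|_\Omega$.*

*Proof.* Put $y(t):=x_f(t,x_0)-x_p(t,x_0)$ and $w(t):=\|f-p\|_\Omega+L\int_0^t|\dot y|$. Since $y(0)=0$, we have $|y|\le w$. While both trajectories stay in $\Omega$,
$$
|\dot y|\le|f(x_f)-f(x_p)|+|f(x_p)-p(x_p)|\le L|y|+\|f-p\|_\Omega\le w .
$$
Thus $\dot w\le Lw$, so $e^{-Lt}w(t)$ is nonincreasing and $w(t)\le e^{Lt}\|f-p\|_\Omega$. ∎

*Proof of Theorem 3.1.* We will give a function $F$ that is $C^1$ near $\Omega$, a map $\Phi$, and a constant $C$ such that

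- (a) $\Phi(F)=f$ on $\Omega$;
- (b) $\Phi(q)$ is a polynomial vector field in $S$ for every polynomial $q$;
- (c) $\|\Phi(q)-\Phi(F)\|_\Omega\le C\|q-F\|_{1,\Omega}$ for every polynomial $q$.

Theorem 3.2, applied to $F$, then yields polynomials $p=\Phi(q)\in S$ with $\|f-p\|_\Omega$ arbitrarily small, and Proposition 3.3 completes the proof. Except in Case (vi), we take $F=f$.

**• Case (i).** After discarding repetitions, the points $x^i$ are distinct. Set
$$
\Phi(u):=u+\sum_{i=1}^m\big(y^i-u(x^i)\big)\,\ell_i,\qquad \ell_i(x):=\prod_{j\ne i}\frac{|x-x^j|^2}{|x^i-x^j|^2}.
$$
The polynomial $\ell_i$ equals $1$ at $x^i$ and $0$ at the other points, which gives (b). Properties (a) and (c) are immediate.

**• Case (ii).** Set
$$
\Phi(u)(x):=\frac1{|G|}\sum_{g\in G}\rho(g)^{-1}u(\sigma(g)x).
$$
For $h\in G$, replacing $g$ by $gh^{-1}$ in the sum shows that $\Phi(u)(\sigma(h)x)=\rho(h)\Phi(u)(x)$, which gives (b). For $u=f$ and $x\in\Omega$, every summand equals $f(x)$, which gives (a). Property (c) holds because $\sigma(g)\Omega\subseteq\Omega$.

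**• Cases (iii), (iv), (v).** Here $S=\{u:\lambda(u)\ge0\text{ for all }\lambda\in\Lambda\}$, where $\Lambda$ is the family of linear functionals in the table below. The table also defines a locally affine field $a$. For a component $\Gamma$ of $\mathcal G_i$, we write $K_\Gamma$ for the union of its sets.

| Case | Functionals $\lambda(u)$ | Field $a$ |
|---|---|---|
| (iii) | $u_i(x)$ for $x\in P_i$, and $-u_i(x)$ for $x\in N_i$ | $a_i=1$ near $P_i$, and $a_i=-1$ near $N_i$ |
| (iv) | $\partial_ju_i(x)$ for $x\in P_{ij}$, and $-\partial_ju_i(x)$ for $x\in N_{ij}$ | $a_i(x)=\sum_{j:P_{ij}\in\Gamma}x_j-\sum_{j:N_{ij}\in\Gamma}x_j$ near $K_\Gamma$, for each component $\Gamma$ of $\mathcal G_i$ |
| (v) | $\langle u(x),\nabla h_{ij}(x)\rangle/h_{ij}(z^i)$ for $x\in B_i$ with $h_{ij}(x)=0$ | $a(x)=z^i-x$ near $B_i$ |

Each coordinate of $a$ is prescribed near finitely many pairwise disjoint compact sets. (In Case (iv) they are disjoint because intersecting sets lie in the same component.) These sets have pairwise disjoint open neighborhoods, so the coordinate is smooth near their union. We leave it undefined elsewhere, since no $\lambda\in\Lambda$ involves it elsewhere.

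We have $\lambda(a)\ge1$ for all $\lambda\in\Lambda$. This is clear in Case (iii). In Case (iv) it holds because no $\Gamma$ contains both $P_{ij}$ and $N_{ij}$, so no $x_j$ cancels. In Case (v) it is the concavity inequality
$$
h_{ij}(z^i)\le h_{ij}(x)+\langle z^i-x,\nabla h_{ij}(x)\rangle
$$
at a point where $h_{ij}(x)=0$.

Each $\lambda(u)$ is a linear combination of the coordinates of $u$ and their first partial derivatives at one point of $\Omega$. The absolute values of the coefficients sum to at most some $M\ge1$ independent of $\lambda$, since the $\nabla h_{ij}$ are bounded on $\Omega$. Apply Theorem 3.2 with $\eta=1/M$ to each coordinate of $2a$, on the union of its compact sets. This gives a polynomial vector field $s$ with
$$
\lambda(s)\ge2\lambda(a)-1\ge1\qquad\text{for all }\lambda\in\Lambda .
$$
As in Example 1, set
$$
\Phi(u):=u+v(u)\,s,\qquad v(u):=\sup\big(\{0\}\cup\{-\lambda(u):\lambda\in\Lambda\}\big).\tag{3.1}
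$$
Then $v(f)=0$, which gives (a). From $-\lambda(q)\le\lambda(f-q)$ we get $v(q)\le M\|f-q\|_{1,\Omega}$, which gives (c). Finally $\lambda(\Phi(q))\ge\lambda(q)+v(q)\ge0$, which gives (b).

**• Case (vi).** If $V$ is $C^1$, as in the proof in [1], take $F=V$ and $\Phi(u):=J\nabla u$. Properties (a)–(c) are immediate. If $V$ is only differentiable, Lemma A.1 with $g=J^{-1}f$ supplies a smooth $F$ for which (a) holds up to an arbitrarily small uniform error, and this suffices. ∎

### 3.2. The cost of the constraint at a fixed degree

Let $\mathcal P_d$ be the space of polynomial vector fields of degree at most $d$. Because our repair does not depend on $f$ or on $\varepsilon$, the proof is also quantitative.

**Corollary 3.4.** *In Cases (i)–(v) there are constants $C$ and $d_0$, depending only on $\Omega$ and the constraint, such that for all $f\in S$ and $d\ge d_0$,*
$$
\inf_{p\in\mathcal P_d\cap S}\|f-p\|_\Omega\le C\inf_{q\in\mathcal P_d}\|f-q\|_{1,\Omega}.
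$$
*Outside Case (iv), the norm on the right may be replaced by $\|\cdot\|_\Omega$.*

*Proof.* Neither $\Phi$ nor the constant in (c) depends on $f$. The map $\Phi$ sends $\mathcal P_d$ into itself once $d$ is at least the degree of the $\ell_i$ or of $s$, and it always does so in Case (ii). Derivatives of $u$ enter $\Phi(u)$ only in Case (iv). ∎

## 4. Discussion and future directions

The separation and concavity hypotheses of Theorem 3.1 have a single purpose, which is to provide one polynomial $s$ that satisfies the constraints with a margin. Formula (3.1) therefore applies unchanged to any combination of the three inequality constraints for which a common $s$ exists. Two questions remain.

- Which combinations can be satisfied exactly when there is no such $s$? This is part of a question raised in [1], where an example shows that **Interp** and **Mon** together can prevent approximation.
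- How small can the degree and norm of $s$ be, in terms of the geometry of the constraint sets? An answer would make the constants in Corollary 3.4 explicit.

## Appendix A. Potentials that are only differentiable

This appendix is unnecessary when potentials are taken to be $C^1$. The following example shows that the definition in Section 2 is strictly broader.

**Example 2.** In the plane, let $g(x)=(-x_2,x_1)$ and $r_k=4^{-k}$ for $k\ge1$. Let $\Omega$ consist of the origin and the arcs $A_k=\{|x|=r_k,\ |\theta|\le\pi-r_k^2\}$, where $\theta$ is the polar angle. Choose smooth functions $\chi_k$ with values in $[0,1]$, equal to $1$ near $A_k$, and compactly supported in $\{r_k/2<|x|<2r_k,\ |\theta|<\pi\}$.

Then $V=\sum_k r_k^2\,\theta\,\chi_k$ is smooth away from the origin and is $O(|x|^2)$. So $V$ is differentiable, and $\nabla V=g$ on $\Omega$. However, any potential for $g$ on $\Omega$ changes by $2r_k^2(\pi-r_k^2)$ between the ends of $A_k$, which are at most $2r_k^3$ apart. Hence no potential is $C^1$ near the origin.

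**Lemma A.1.** *Let $g\in C_1^\circ(\Omega)$, and let $V:\mathbb R^n\to\mathbb R$ be differentiable with $\nabla V=g$ on $\Omega$. For every $\eta>0$ there is a function $F$, smooth near $\Omega$, with $\|\nabla F-g\|_\Omega\le2\eta$.*

*Proof.* Let $\Omega_\delta$ be the closed $\delta$-neighborhood of $\Omega$, with $\delta$ always small enough that $g$ is continuous on it. A *path* is a $1$-Lipschitz map $\gamma:[0,t]\to\Omega_\delta$ with $t\ge0$, and its *cost* is
$$
c(\gamma):=\eta t+\int_0^t\langle g(\gamma),\dot\gamma\rangle .
$$
Fix $\tau$ with $\eta\tau>\max_\Omega V-\min_\Omega V$. We claim that, for some $\delta>0$, every path of duration $\tau$ in $\Omega_\delta$ has positive cost.

First suppose that $\gamma$ lies in $\Omega$. The increments of $V(\gamma(t))$ and of $\int_0^t\langle g(\gamma),\dot\gamma\rangle$ from $t$ to $t+h$ both equal $\langle g(\gamma(t)),\gamma(t+h)-\gamma(t)\rangle+o(h)$. The difference of these two functions thus has derivative zero everywhere, so
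$$
c(\gamma)=\eta\tau+V(\gamma(\tau))-V(\gamma(0))>0 .
$$
If the claim failed, there would be paths $\gamma_k$ of duration $\tau$ in $\Omega_{\delta_k}$, with $\delta_k\to0$ and $c(\gamma_k)\le0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a path $\gamma$ in $\Omega$. Along it, $g(\gamma_k)\to g(\gamma)$ uniformly. Also $\dot\gamma_k\to\dot\gamma$ weakly in $L^2$, because these derivatives are uniformly bounded and their integrals over every interval converge. Hence $c(\gamma)\le0$, a contradiction.

Fix $\delta$ as in the claim. Any path splits into pieces of duration $\tau$ and one shorter piece, so its cost is at least $-\tau\|g\|_{\Omega_\delta}$. Therefore
$$
U(x):=\inf\{c(\gamma):\gamma\text{ is a path in }\Omega_\delta\text{ ending at }x\}
$$
is finite on $\Omega_\delta$. If $|e|=1$, $t\ge0$, and the segment from $x$ to $x+te$ lies in $\Omega_\delta$, then appending that segment to paths gives
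$$
U(x+te)-U(x)\le\eta t+\int_0^t\langle g(x+\xi e),e\rangle\,d\xi .\tag{A.1}
$$
In particular, $U$ is continuous in the interior of $\Omega_\delta$.

Let $\varphi$ be a smooth probability density supported in $\{|z|<\delta/2\}$, concentrated enough that $\|g*\varphi-g\|_\Omega\le\eta$. Then $F:=U*\varphi$ is smooth near $\Omega$. Convolving (A.1) with $\varphi$, dividing by $t$, and letting $t\downarrow0$ gives $\langle\nabla F-g*\varphi,e\rangle\le\eta$ on $\Omega$ for every unit vector $e$. Thus $\|\nabla F-g\|_\Omega\le2\eta$. ∎
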